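\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tw}{\hat{w}}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{The Minimum Variance of $N$-point Correlation Estimators in Poisson and Correlated Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below the variance of every unbiased estimator of the $N$-point correlation functions of a stationary point process. For a Poisson process, in any window and at any density, the minimum is the variance of the Szapudi--Szalay estimator, and no other estimator attains it. The shot noise term remains a lower bound for Cox and thinned processes with arbitrary correlations. For weakly correlated Cox processes of finite range, the possible gain is quadratic in the correlations, uniformly in the window. For mixing processes in large windows we find the exact asymptotic minimum. When the density is unknown, the binomial form of the estimator attains it. When the density is known, a correction by the total count attains it, and this correction can reduce the variance by an arbitrarily large factor.
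\end{abstract}

\section{Introduction}

The correlation functions of a point process have to be estimated from the points in a bounded window, and the precision of the result depends on how the boundary is treated \cite{ripley88}. In galaxy surveys the standard choice is the estimator of Landy and Szalay \cite{ls93} for pairs, and its extension to $N$-tuples by Szapudi and Szalay \cite{ss98}. In terms of the data $D$ and a random catalog $R$ it is written symbolically as
\[
  \tw_N=(D-R)^N/R^N .
\]
It is often described as a minimum variance estimator.

The basis for this description is the main theorem of \cite{ss99}. For a Poisson process of density $\lambda$, the variance of $\tw_N$ is $N!\,S_N/(S^2\lambda^N)$, where $S$ and $S_N$ are geometric integrals. All lower powers of $1/\lambda$ cancel. This is a statement about one estimator, however, and there are many competitors. For example, any statistic of one part of the window, minus the same statistic of a translated part, can be added to $\tw_N$ without causing bias. Szapudi and Szalay left open whether their constant can be lowered. They suggested that $\tw_N$ is close to optimal for the Poisson process, and conjectured the same for many correlated processes.

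The variance of $\tw_N$ for a general correlated process was later calculated by Szapudi \cite{sz00}, extending the two-point calculation of Hamilton \cite{h93}. Finite random catalogs are treated for $N=2$ in \cite{kei19}. These formulae again concern particular estimators. The closest optimality result we know is due to Stein \cite{st93}; see also \cite{sql00}. It concerns Ripley's $K$ function under the Poisson model, it is asymptotic, and its competitors are pair sums corrected by sums over single points. For correlated catalogs, Vargas-Maga\~na et al.\ \cite{vm13} found numerically that other combinations of pair counts can have smaller variance, with a model dependent bias that they remove by iteration. Cram\'er--Rao bounds for spectra are known in the Gaussian approximation, see e.g.\ \cite{ph21}. The asymptotic efficiency of spatial averages has been studied for Gibbs fields on a lattice \cite{gw99,ja14}.

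Our aim is to compare $\tw_N$, for every $N$, with \emph{all} unbiased estimators. We show that the formula of \cite{ss99} is the exact minimum for the Poisson process. This is a special case of a lower bound that holds for all Cox and thinned processes. We then determine in what sense the conjecture on correlated processes is true, and where it fails. The next section contains the theorems and their proofs. Section~3 applies them to a line segment process and to the $K$ function, and Section~4 is a summary.

\section{Minimum Variance of Unbiased Estimators in Poisson and Correlated Point Processes}

Fix $N\ge2$. All point processes below are simple and stationary on $\mathbb R^d$, have positive density, and have finite moments of order $2N$ on bounded sets. We identify a process $D$ with its counting measure and write $D_A$ for its restriction to $A$. Lebesgue measure is $\mu$, and powers of measures are product measures. The average and the $L^2$ norm under the law $P$ of $D$ are $\avg{\cdot}$ and $\|\cdot\|$. Balls are open, and $B_\tau$ is the ball of radius $\tau$ about the origin.

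The process $D$ has density $\lambda$. It is observed in a bounded Borel set $W$ of volume $v>0$, which contains $n=D(W)$ points. A bin is described by a bounded, measurable, symmetric, translation invariant function $\Phi(x_1,\ldots,x_N)$. We let $\Phi$ vanish when two arguments coincide or are more than $r$ apart. For a fixed window this is no restriction, and functions that are not translation invariant are dealt with in Section~3. As in \cite{ss99}, put
\[
  S=\int_{W^N}\Phi\,d\mu^N\ne0,\qquad S_N=\int_{W^N}\Phi^2\,d\mu^N .
\]
With an infinitely dense random catalog the estimator is
\begin{equation}\label{eq:w}
  \tw_N=\frac1{S\lambda^N}\int_{W^N}\Phi\,d(D-\lambda\mu)^N=\sum_{i=0}^N a_iU_i,
\end{equation}
where
\[
  a_i=\binom Ni(-1)^{N-i}\lambda^{-i},\qquad
  U_i=\frac1S\int_{W^N}\Phi\,dD^i\,d\mu^{N-i}.
\]
For a law $Q$ of density $\lambda_Q$, the quantity to be estimated is the binned correlation function of the fluctuations,
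\[
  \theta(Q)=\sum_i a_i(\lambda/\lambda_Q)^i\avg{U_i}_Q .
\]
We write $\theta=\theta(P)=\avg{\tw_N}$.

An \emph{estimator} is any square integrable function $T$ of $D_W$. An independent random catalog adds nothing to this class, since averaging over it preserves the mean and does not increase the variance. Call a stationary law $Q$ a \emph{neighbor} of $P$ if its restriction to $W$ has likelihood ratio $1+h$ with respect to that of $P$, with $h$ bounded. Call $T$ \emph{locally unbiased} if $\avg T=\theta$ and
\begin{equation}\label{eq:lu}
  \avg T_Q=\theta(Q)+o(\|h\|_\infty)
\end{equation}
for the neighbors of density $\lambda$. An estimator that is unbiased for all stationary processes of density $\lambda$ certainly has this property. Let $V_*$ be the infimum of $\Var T$ over the locally unbiased estimators. Let $V_{**}\ge V_*$ be the infimum when \eqref{eq:lu} is required for neighbors of every density, which is the problem with unknown density.

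The estimators
\begin{equation}\label{eq:Tc}
  T_c=\tw_N+c\,(n/v-\lambda),\qquad c\in\mathbb R,
\end{equation}
are exactly unbiased for all stationary processes of density $\lambda$. Since $\lambda_Q=\avg n_Q/v$, expanding $(\lambda/\lambda_Q)^i$ gives
\begin{equation}\label{eq:b}
  \theta(Q)=\avg{T_b}_Q+O(\|h\|_\infty^2),\qquad b=-\frac1\lambda\sum_i i\,a_i\avg{U_i}.
\end{equation}
Hence $V_*\le\inf_c\Var T_c$ and $V_{**}\le\Var T_b$.

The first theorem concerns processes obtained by sampling a stationary random measure $M$, in one of two ways.
\begin{itemize}
\item For a \emph{Cox process}, $M$ has no atoms and $D$ is, given $M$, Poisson with mean measure $M$. We then put $p=0$.
\item For a \emph{thinned process}, $D$ keeps each point of an arbitrary stationary process $X$ independently with probability $p\in(0,1)$. We then put $M=pX$.
\end{itemize}
In both cases the factorial moment measure $\nu_N$ of $D$ equals $\avg{M^N}$ off the diagonals. For $x\in W^k$ define
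\[
  \Phi_k(x)=\int_{W^{N-k}}\Phi(x,y)\,(M/\lambda-\mu)^{N-k}(dy),
\]
and let $\Phi_k=0$ outside $W^k$. Put $A_0=S^{-2}\Var\Phi_0$ and
\[
  A_k=\frac{k!}{S^2}\binom Nk^2\avg{\int\Phi_k^2\,d(M/\lambda)^k},\qquad 1\le k\le N .
\]
These numbers are nonnegative, and they depend on the process only through the law of $M/\lambda$. In particular
\[
  A_N=\frac{N!}{S^2\lambda^N}\int_{W^N}\Phi^2\,d\nu_N .
\]

\begin{theorem}\label{th:1}
Let $D$ be a Cox process or a thinned process, and let $z=(1-p)/\lambda$. For every window and every $\Phi$,
\begin{equation}\label{eq:th1}
  A_Nz^N\;\le\;V_*\;\le\;\Var\tw_N=\sum_{k=0}^NA_kz^k .
\end{equation}
If $D$ is Poisson, every locally unbiased estimator $T$ satisfies
\begin{equation}\label{eq:poisson}
  \Var T=\frac{N!\,S_N}{S^2\lambda^N}+\avg{(T-\tw_N)^2}.
\end{equation}
Thus $\tw_N$ is then the unique estimator of minimum variance.
\end{theorem}

\noindent{\it Proof.} We use the classical covariance method for locally best unbiased estimators \cite{ba49}. It requires perturbations of $P$ that are stationary on the whole space and have a known likelihood in the window. We first prove a lemma that supplies them for any stationary process.

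Let $M$ be any random measure that is jointly stationary with $D$; the choice $M=0$ is allowed. Call $g=g(M,D)\in L^2$ \emph{balanced} if $\avg{g\mid M,D_{B^c}}=0$ for some ball $B$. The ball can be enlarged, so the balanced functions form a vector space. Let $g_u$ be $g$ evaluated with the origin moved to $u$, and define the \emph{score}
\[
  s_g=\int_{\mathbb R^d}\avg{g_u\mid D_W}\,du .
\]
The integrand vanishes unless $B+u$ meets $W$, that is, unless $u\in W-B$. Therefore $\avg{s_g}=0$ and $\|s_g\|\le\mu(W-B)\|g\|$. Let $\mathcal H$ be the closure in $L^2$ of the space of scores.

\begin{lemma}\label{lem}
If $T$ is locally unbiased, there is a constant $c$ such that $T-T_c$ is orthogonal to $\mathcal H$. If \eqref{eq:lu} holds for neighbors of every density, one can take $c=b$.
\end{lemma}

\noindent{\it Proof.} Let $g$ be bounded and balanced, with ball $B$, and let $|t|\,\|g\|_\infty<1$. Let $\pi$ be the conditional law of $D_B$ given $(M,D_{B^c})$. Since $g$ is balanced, $\pi_t=(1+tg)\pi$ is also a probability kernel.

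Take a cubic lattice with spacing larger than the diameter of $W-B$. Shift it uniformly at random, independently of $(M,D)$. Call the result $\Xi$ and its density $\kappa$. The balls $B+u$, $u\in\Xi$, are disjoint. In each of them, independently, replace the points of $D$ by a sample from the translate of $\pi_t$. Every replacement is conditioned on $M$ and on the \emph{original} configuration outside its own ball. The construction commutes with translations, so the law $Q_t$ of the new process is stationary. The moments of the count in each ball are at most doubled.

At most one of the balls meets $W$. Given $\Xi$, if $B+u$ does so, the new configuration in $W$ has the same law as if only this ball had been resampled. Its likelihood ratio is then $1+t\avg{g_u\mid D_W}$. Averaging over $\Xi$ shows that $Q_t$ is a neighbor of $P$, with
\[
  h=t\kappa s_g,\qquad \lambda_{Q_t}=\lambda+t\kappa\avg{ns_g}/v .
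\]

If $\avg{ns_g}=0$, the density is unchanged, and letting $t\to0$ in \eqref{eq:lu} gives $\avg{(T-\tw_N)s_g}=0$. So the linear functional $g\mapsto\avg{(T-\tw_N)s_g}$ vanishes on the kernel of $g\mapsto\avg{ns_g}/v$. It is therefore a multiple $c$ of the latter, which says that $\avg{(T-T_c)s_g}=0$ for all bounded balanced $g$. If \eqref{eq:lu} holds for every density, the same conclusion with $c=b$ follows directly from \eqref{eq:b}.

Finally, a general balanced $g$ is an $L^2$ limit of bounded ones with the same ball: truncate it and subtract the conditional mean. The scores then converge in $L^2$, and the lemma follows. \hfill$\square$

\medskip
We return to Cox and thinned processes. Let $\alpha$ be a bounded symmetric function of $k$ points, with bounded support, that vanishes on the diagonals. It may depend on $M$. Put $J_k(\alpha)=\int\alpha\,d(D-M)^k$. Then
\begin{align}
  \avg{J_k(\alpha)J_l(\alpha')\mid M}&=\delta_{kl}\,k!\,(1-p)^k\int\alpha\alpha'\,dM^k,\label{eq:iso}\\
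  \avg{J_k(\alpha)\mid M,D_A}&=J_k(\alpha1_{A^k}).\label{eq:cond}
\end{align}
For a Cox process, \eqref{eq:iso} is the isometry of multiple Wiener--It\^o integrals \cite[Ch.~12]{lp17}. For a thinned process, $J_k(\alpha)$ is the sum of $\alpha(x)\prod_i(1_{x_i\in D}-p)$ over $k$-tuples of distinct points of $X$, and \eqref{eq:iso} follows from the independence of the indicators. To obtain \eqref{eq:cond}, split $D-M$ into its parts on $A$ and $A^c$, which are independent given $M$. Every term containing the second part has conditional mean zero.

Writing $D-\lambda\mu=(D-M)+\lambda(M/\lambda-\mu)$ in \eqref{eq:w}, we get
\begin{equation}\label{eq:dec}
  \tw_N=\frac1S\sum_{k=0}^N\binom Nk\lambda^{-k}J_k(\Phi_k).
\end{equation}
By \eqref{eq:iso} the terms are uncorrelated, with variances $A_kz^k$. This proves the equality in \eqref{eq:th1}. Denote the last term by
\[
  H=\frac{J_N(\Phi1_{W^N})}{S\lambda^N}.
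\]

We claim that $\avg{H\mid D_W}$ is a score. Let $\psi=1_{B_1}/\mu(B_1)$, let $\bar x$ be the centroid of $x_1,\ldots,x_N$, and put
\begin{equation}\label{eq:phi}
  \phi(x)=\Phi(x)\psi(\bar x).
\end{equation}
This function vanishes outside $B_{r+1}^N$, so $g=J_N(\phi)$ is balanced by \eqref{eq:cond}. By the translation invariance of $\Phi$ and \eqref{eq:cond} again,
\[
  \avg{g_u\mid M,D_W}=J_N\bigl(\Phi(x)\psi(\bar x-u)1_{W^N}(x)\bigr).
\]
Integration over $u$ removes the factor $\psi$, including for tuples near the boundary. Hence $s_g=S\lambda^N\avg{H\mid D_W}$, as claimed.

Since $n=M(W)+J_1(1_W)$ and $N\ge2$, the variable $H$ is orthogonal to $n$ and to constants. The lemma therefore gives, for every locally unbiased $T$,
\begin{equation}\label{eq:orth}
  \avg{(T-\tw_N)H}=0 .
\end{equation}
Thus $\avg{TH}=\avg{\tw_NH}=\avg{H^2}$, and
\[
  \Var T=A_Nz^N+\Var(T-H).
\]
This proves the lower bound. For a Poisson process $M=\lambda\mu$, so $H=\tw_N$, $\theta=0$ and $A_N=N!\,S_N/S^2$. This gives \eqref{eq:poisson}. \hfill$\square$

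\medskip
The equality in \eqref{eq:th1} is the formula of \cite{sz00}, arranged for these processes as a sum of nonnegative terms. What is new is that no unbiased estimator can go below its last term. No mixing or weak correlation assumption is involved. In particular, if any stationary process $X$ with $A_N>0$ is sampled sparsely, then
\[
  V_*/\Var\tw_N=1-O(p),\qquad p\to0 .
\]

We next keep the density fixed and let the correlations be weak. If the density contrast is of size $\epsilon$, the two-point function is of size $\epsilon^2$, and in general so is the relative gap between the two sides of \eqref{eq:th1}. The true loss of $\tw_N$ is of the order of the square of this.

\begin{theorem}\label{th:2}
Let $D$ be a Cox process with $M=\lambda(1+\delta)\mu$, where $\delta$ is a continuous stationary field with $\avg\delta=0$ and $|\delta|\le\epsilon\le1/2$. Assume that the restrictions of $\delta$ to sets at distance at least $r$ are independent. Then, for every window and every $\Phi$ of range $r$,
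\begin{equation}\label{eq:th2}
  V_*\ge(1-C\epsilon^4)\Var\tw_N,
\end{equation}
where $C$ depends only on $N$, $d$ and $\lambda r^d$. For $N=2$ the exponent $4$ cannot be increased.
\end{theorem}

\noindent{\it Proof.} Rescale so that $r=1$. Below, $C$ denotes constants depending only on $N,d,\lambda$. Since $D-M=(D-\lambda\mu)-\lambda\delta\mu$,
\begin{equation}\label{eq:Hw}
  H-\tw_N=\frac1{S\lambda^N}\sum_{j=1}^N\binom Nj(-\lambda)^j
  \int_{W^N}\Phi(y,x)\,\omega_j(y)\,\mu^j(dy)\,(D-\lambda\mu)^{N-j}(dx),
\end{equation}
with $\omega_j(y)=\delta(y_1)\cdots\delta(y_j)$. Only the term $j=1$ is of first order in $\epsilon$. We show that its first order part cannot be seen in the data. Put
\[
  \ell_y=\exp\Bigl(\lambda\int_{B_1+y}\delta\,d\mu\Bigr)\prod_{x\in D\cap(B_1+y)}\frac1{1+\delta(x)} .
\]
Given $\delta$, this is the likelihood ratio that changes the intensity in $B_1+y$ to the constant $\lambda$. So for any bounded $F$, the average $\avg{F(D)\ell_y\mid\delta}$ depends only on the values of $\delta$ outside $B_1+y$. It is therefore independent of $\delta(y)$, whence
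\[
  \avg{\delta(y)\ell_y\mid D}=0 .
\]

Let $G$ be the right side of \eqref{eq:Hw} with $\omega_1(y)$ replaced by $\delta(y)(1-\ell_y)$. Then $\avg{G\mid D}=\avg{H-\tw_N\mid D}$. Let $T$ be locally unbiased and put $Z=T-\tw_N$. We have $\avg Z=0$, and \eqref{eq:orth} gives $\avg{Z\tw_N}=-\avg{ZG}$. Consequently
\begin{equation}\label{eq:loss}
  \Var T=\Var\tw_N+\Var Z-2\Cov(Z,G)\ge\Var\tw_N-\Var G .
\end{equation}

To bound $\Var G$, tile space by unit cubes $I$, and write $G=\sum_IG_I$ according to the cube that contains $y_1$. Let $I^+$ be the concentric closed cube of side $3$, and let $m_I=D(I^+)$. The variable $G_I$ depends only on $\delta$ and $D$ in $I^+$. It is thus independent of each of the others, with at most $C$ exceptions, and $\Var G\le C\sum_I\avg{G_I^2}$.

For $y\in I$ we have $|\log\ell_y|\le\epsilon(C+2m_I)$, and so $|1-\ell_y|\le C\epsilon e^{2m_I}$. All the weights in $G_I$ are therefore at most $C\epsilon^2e^{2m_I}$ in absolute value. By the Cauchy--Schwarz inequality,
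\[
  S^2G_I^2\le C\epsilon^4e^{5m_I}\int_{(I^+\cap W)^N}\Phi^2\,d(D+\lambda\mu)^N .
\]
Given $\delta$, the process $D$ is Poisson with intensity at most $2\lambda$. The Mecke formula \cite[Ch.~4]{lp17} then gives, for $0\le i\le N$,
\[
  \avg{e^{5m_I}\int_{(I^+\cap W)^N}\Phi^2\,dD^i\,d\mu^{N-i}}
  \le(2\lambda e^5)^i\avg{e^{5m_I}}\int_{(I^+\cap W)^N}\Phi^2\,d\mu^N,
\]
and $\avg{e^{5m_I}}\le C$. Summing over $I$, we obtain $\Var G\le C\epsilon^4S_N/S^2$. On the other hand $1+\delta\ge1/2$, so Theorem~\ref{th:1} gives $\Var\tw_N\ge2^{-N}N!\,S_N/(S^2\lambda^N)$. With \eqref{eq:loss} this proves \eqref{eq:th2}.

For $N=2$, equations \eqref{eq:iso} and \eqref{eq:dec} give
\[
  S\Cov(\tw_2,n)=2\int_{W^2}\Phi(x,y)\avg{\delta(x)\delta(y)}d\mu^2
  +\lambda\int_{W^3}\Phi(x,y)\avg{\delta(x)\delta(y)\delta(y')}d\mu^3 .
\]
Take $\delta=\epsilon\delta_0$ with a fixed nonzero field $\delta_0$. Take $\Phi\ge0$ supported on separations so small that the covariance of $\delta_0$ is positive there. As $\epsilon\to0$, $\Cov(\tw_2,n)$ is of exact order $\epsilon^2$, while $\Var n$ and $\Var\tw_2$ have positive limits. The best $T_c$ then improves on $\tw_2$ by a relative amount of exact order $\epsilon^4$. \hfill$\square$

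\medskip
For correlations of any strength, the minimum can be found in the limit of a large window. Let $W=LW_1$ with $L\to\infty$, where $W_1$ is bounded, has positive volume, and has a boundary of volume zero. Keep $\Phi$ fixed. We assume that the function $\phi$ of \eqref{eq:phi} has nonzero integral, and scale $\Phi$ so that $\int\phi\,d\mu^N=1$.

Let $\mathcal L$ be the set of functions $F$ of $D_{B_{r+1}}$ with $|F|\le(1+D(B_{r+1}))^N$. We assume that, for some integrable function $\chi$,
\begin{equation}\label{eq:mix}
  \sup_{F,F'\in\mathcal L}|\Cov(F,F'_u)|\le\chi(u),\qquad
  \gamma(\tau):=\sup_{F\in\mathcal L}\bigl\|\avg{F\mid D_{B_\tau^c}}-\avg F\bigr\|=o(\tau^{-d/2}).
\end{equation}
This holds for every process with a finite range of dependence. By the usual covariance inequalities, it also holds if the counts have all moments and the strong mixing coefficient between $D_{B_{r+1}}$ and $D_{B_\tau^c}$ is $O(\tau^{-a})$ for some $a>d$.

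Define the local statistics
\[
  f^{(i)}=\int\phi\,dD^i\,d\mu^{N-i},\qquad f=\sum_ia_if^{(i)},\qquad f'=\int\psi\,dD .
\]
Each is a constant multiple of a member of $\mathcal L$. With $\sigma(F,F')=\int\Cov(F,F'_u)\,du$, put
\[
  \sigma_{ww}=\sigma(f,f),\quad \sigma_{wn}=\sigma(f,f'),\quad \sigma_{nn}=\sigma(f',f'),\quad
  q(c)=\sigma_{ww}+2c\,\sigma_{wn}+c^2\sigma_{nn}.
\]
The binomial form of the estimator in \cite{ss99}, which does not require knowledge of $\lambda$, is
\[
  \tw_N^{\rm bin}=\sum_i\binom Ni(-1)^{N-i}\frac{v^i}{(n)_i}U_i ,
\]
where $(n)_i$ is the falling factorial. We set it to zero if $n<N$.

\begin{theorem}\label{th:3}
Assume \eqref{eq:mix} and $\sigma_{nn}>0$. As $L\to\infty$, $v\Var T_c\to q(c)$ for every $c$, and
\begin{equation}\label{eq:th3}
  vV_*\to\sigma_{ww}-\frac{\sigma_{wn}^2}{\sigma_{nn}} .
\end{equation}
This limit is attained by the exactly unbiased estimator $T_c$ with $c=-\sigma_{wn}/\sigma_{nn}$. Moreover $b$ converges to a limit $b_\infty$, and
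\begin{equation}\label{eq:th3b}
  \lim vV_{**}=\lim v\Var T_b=q(b_\infty),\qquad \tw_N^{\rm bin}=T_b+O_P(1/v).
\end{equation}
\end{theorem}

\noindent{\it Proof.} The idea, familiar from the lattice theory \cite{gw99}, is that a spatial average is close to a score. Suppose that a member $F^{[u]}$ of $\mathcal L$ is chosen measurably for each $u$. The first condition in \eqref{eq:mix} gives
\begin{equation}\label{eq:vol}
  \Var\int_AF^{[u]}_u\,du\le\mu(A)\int\chi\,d\mu .
\end{equation}
The points within distance $\eta L$ of $\partial W$ fill a volume $L^d\beta(\eta)$, where $\beta(\eta)\to0$ as $\eta\to0$.

We have
\[
  SU_i=\int\Bigl[\int_{W^N}\Phi(x)\psi(\bar x-u)\,dD^i\,d\mu^{N-i}\Bigr]du .
\]
The bracket is the translate of a member of $\mathcal L$ times a fixed constant. It equals $1_W(u)f^{(i)}_u$ unless $u$ is within $r+1$ of $\partial W$, and these $u$ fill a volume $o(v)$. Taking $i=0$ gives $S/v\to1$. Taking averages gives $\avg{U_i}\to\avg{f^{(i)}}$, so $b$ converges. By \eqref{eq:vol}, $\Var U_i=O(1/v)$ and
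\begin{equation}\label{eq:lin}
  \Bigl\|\tw_N-\theta-\frac1v\int_W(f_u-\avg f)\,du\Bigr\|=o(v^{-1/2}).
\end{equation}
The same argument gives \eqref{eq:lin} with $n/v-\lambda$ and $f'$ in place of $\tw_N-\theta$ and $f$. For each $u$ we have $\mu(W\cap(W+u))/v\to1$. By dominated convergence, the coefficients of the quadratic polynomial $c\mapsto v\Var T_c$ converge to those of $q$.

Now use Lemma~\ref{lem} with $M=0$. Let $0<\eta<1$ and $\tau=\eta L$. The function $g=f-\avg{f\mid D_{B_\tau^c}}$ is balanced, and $s_g$ is the conditional average of $\int_{W-B_\tau}g_u\,du$ given $D_W$. By \eqref{eq:vol} and the triangle inequality,
\[
  \Bigl\|\int_{W-B_\tau}g_u\,du-\int_W(f_u-\avg f)\,du\Bigr\|
  \le C\bigl(L^d\beta(\eta)\bigr)^{1/2}+CL^d\gamma(\eta L),
\]
with $C$ independent of $L$ and $\eta$. The last term is $o(v^{1/2})$ by \eqref{eq:mix}. Conditioning on $D_W$ is a contraction in $L^2$ and leaves $\tw_N$ unchanged. Together with \eqref{eq:lin} this gives
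\[
  \limsup_{L\to\infty}v^{1/2}\|\tw_N-\theta-s_g/v\|\le C\beta(\eta)^{1/2}.
\]
Since $\eta$ is arbitrary, $\tw_N-\theta$ lies within $o(v^{-1/2})$ of $\mathcal H$. The same argument with $f'$ shows that $n/v-\lambda$ does too.

Let $\Pi$ be the orthogonal projection onto $\mathcal H$, which annihilates constants. We have shown that the coefficients of $c\mapsto v\|\Pi T_c\|^2$ also converge to those of $q$. By the lemma, every locally unbiased $T$ satisfies $\Var T\ge\|\Pi T\|^2=\|\Pi T_c\|^2$ for some $c$. Thus
\[
  \inf_c\|\Pi T_c\|^2\le V_*\le\inf_c\Var T_c,\qquad
  \|\Pi T_b\|^2\le V_{**}\le\Var T_b .
\]
Since $\sigma_{nn}>0$, both infima, multiplied by $v$, converge to $\min q$. This proves \eqref{eq:th3} and the limits in \eqref{eq:th3b}.

Finally, $n/v-\lambda$ and $U_i-\avg{U_i}$ are $O_P(v^{-1/2})$, and so
\[
  \frac{(\lambda v)^i}{(n)_i}U_i=U_i-\frac i\lambda\avg{U_i}\Bigl(\frac nv-\lambda\Bigr)+O_P(1/v).
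\]
Multiplying by $a_i$ and summing over $i$ completes the proof. \hfill$\square$

\medskip
The last theorem is a converse to the Poisson part of Theorem~\ref{th:1}.

\begin{theorem}\label{th:4}
Let the counts of $D$ have finite moments of all orders. Then $V_*=\Var\tw_N$ holds for all $N\ge2$, $W$ and $\Phi$ if and only if $D$ is Poisson.
\end{theorem}

\noindent{\it Proof.} Only necessity remains to be shown. Take $\Phi=1$ on all tuples of distinct points of $W$. Then $(\lambda v)^N\tw_N=C_N(n)$, where
\[
  C_j(x)=\sum_i\binom ji(-\lambda v)^{j-i}(x)_i
\]
are the Charlier polynomials. They are orthogonal for a Poisson variable $n'$ of mean $\lambda v$. Since no $T_c$ improves on $\tw_N$, we have $\avg{C_N(n)C_1(n)}=0$ for all $N\ge2$.

Put $\zeta=\Var n/(\lambda v)$. The identity
\[
  \avg{F(n)}=\zeta\avg{F(n')}+(1-\zeta)F(\lambda v)
\]
then holds for $F=1$ and for $F=C_1C_j$, $j\ge0$. It therefore holds for all polynomials. By summing the exponential series, which converges absolutely, it extends to $F(x)=e^{itx}$. So the law of $n$ is $\zeta$ times that of $n'$ plus $1-\zeta$ times a unit mass at $\lambda v$.

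If $\lambda v$ is not an integer, this forces $\zeta=1$, and $W$ is empty with probability $e^{-\lambda v}$. Approximation from inside extends this to all bounded Borel sets. By R\'enyi's theorem \cite[Ch.~6]{lp17}, a simple point process with these void probabilities is Poisson. \hfill$\square$

\section{Discussions}

Theorems~\ref{th:1} and~\ref{th:2} confirm the conjecture of \cite{ss99} for sparse sampling and for weak correlations, in any window. Theorem~\ref{th:3} confirms it for strong correlations in large windows when the density is unknown, since $\tw_N^{\rm bin}$ then agrees to first order with an optimal estimator. When the density is known and $\sigma_{ww}>0$, it gives instead
\begin{equation}\label{eq:eff}
  \frac{V_*}{\Var\tw_N}\to1-\frac{\sigma_{wn}^2}{\sigma_{ww}\sigma_{nn}} .
\end{equation}
Using $n$ as a control variate is a standard device. The theorem says that, to first order, nothing else can be gained. The best coefficient depends on the process, but any fixed value, taken for instance from a model, leaves $T_c$ exactly unbiased.

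The limit \eqref{eq:eff} can be arbitrarily small, for every $N$. An example is a line segment process, of the kind simulated in \cite{k99}. Center unit segments with independent isotropic directions at the points of a Poisson process of density $\kappa$. On each, place a Poisson number of uniform points with mean $m$. Then $\lambda=\kappa m$, and the range of dependence is finite. Let $\Phi$ be a positive multiple of the indicator that all separations lie in $(0,r]$. Let $k$ be the number of points on one segment, and $Y$ the sum of $\Phi$ over its $N$-tuples.

Let $\kappa\to0$ with $m$ fixed. The covariances that define $\sigma$ vanish outside a bounded set of $u$, and involve only the segments centered in a bounded region. The event that there are two or more such segments contributes $O(\kappa^2)$, and so do the products of the means of $f'$ and $f^{(i)}$, $i\ge1$. Hence $\sigma$ is $O(\kappa)$ for any pair of these statistics, and its leading term comes from a single segment. Also $\lambda^Nf=f^{(N)}+\sum_{i<N}O(\kappa)f^{(i)}$, where $f^{(0)}$ is constant. Integrating $f^{(N)}$ and $f'$ over the position of one segment gives $Y$ and $k$. Therefore
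\[
  \lambda^{2N}\sigma_{ww}=\kappa\avg{Y^2}+O(\kappa^2),\quad
  \lambda^N\sigma_{wn}=\kappa\avg{Yk}+O(\kappa^2),\quad
  \sigma_{nn}=\kappa\avg{k^2}+O(\kappa^2),
\]
and \eqref{eq:eff} tends to $1-\avg{Yk}^2/(\avg{Y^2}\avg{k^2})$. As $m\to\infty$, $k/m$ and $Y/m^N$ converge in $L^2$ to positive constants, by the law of large numbers for $U$-statistics. So this expression tends to zero. With known density, $\tw_N$ can thus be worse than the optimum by any factor, even among Cox processes of finite range.

The results extend to other choices of bins and models in three ways.
\begin{itemize}
\item \emph{Several bins.} Equation \eqref{eq:orth} remains true when $H$ belongs to a different bin. For a Poisson process, the covariance matrix of any locally unbiased estimators therefore exceeds that found in \cite{ss99} by a positive semidefinite matrix.
\item \emph{Isotropy.} Suppose that the process, together with $M$, is isotropic and that $\Phi$ is rotation invariant. In Lemma~\ref{lem}, rotate the lattice at random and use only rotation invariant $g$ and centered balls. The laws $Q_t$ are then isotropic, and all the functions $g$ used above are of this kind. So the lower bounds hold even if unbiasedness is required only for isotropic processes.
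\item \emph{Position dependent weights.} If $\Phi$ is not translation invariant, let $\bar\Phi(x)$ be its mean over the translates of $x$ that lie in $W^N$, and zero if these form a null set. The moment measures are translation invariant, so $\bar\Phi$ defines the same $S$ and $\theta(Q)$. It is the orthogonal projection of $\Phi$ onto the invariant functions in $L^2(W^N)$, so $S_N$ drops by $\int_{W^N}(\Phi-\bar\Phi)^2d\mu^N$. By \eqref{eq:poisson}, this is the only possible reduction of the Poisson constant.
\end{itemize}

Ripley's $K$ function is a special case. Take
\[
  \Phi(x,y)=\frac{1_{0<|x-y|\le t}}{\mu(W\cap(W+x-y))},
\]
assuming that the denominator is bounded away from zero for $|x-y|\le t$. Then $S=\mu(B_t)$ and $K(t)=S(1+\theta)$. For a Poisson process, every locally unbiased estimator $\hat K(t)$ therefore satisfies
\[
  \Var\hat K(t)\ge\frac2{\lambda^2}\int_{|u|\le t}\frac{du}{\mu(W\cap(W+u))},
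\]
with equality only for $S(1+\tw_2)$. Here $b=0$, so the minimum is the same whether or not the density is known. The right side agrees with the asymptotic variance of Stein's modified rigid motion estimator \cite{st93,sql00}. It is now an exact bound in a finite window, with no restriction on the form of the estimator.

In practice $R$ is a Poisson process of finite density $\rho$, and $D/\lambda-\mu$ is replaced by $D/\lambda-R/\rho$. For Poisson data, regard $D$ and $R$ as one Poisson process with marks $1/\lambda$ and $-1/\rho$. The two compensators cancel, and the isometry \eqref{eq:iso} on the marked space gives the variance
\[
  \frac{N!\,S_N}{S^2}\Bigl(\frac1\lambda+\frac1\rho\Bigr)^N=V_*\Bigl(1+\frac\lambda\rho\Bigr)^N ;
\]
compare \cite{kei19} for $N=2$. The leading relative excess is thus $N\lambda/\rho$. This corrects the value $\lambda/(N\rho)$ given in \cite{ss99}.

The bounds do not cover estimators that trade a first order bias for variance. The constant in Theorem~\ref{th:2} depends on $\lambda r^d$. For the binomial normalization our result is asymptotic, and we make no optimality claim for a fixed number of points.

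\section{Summary}

We have compared $\tw_N$ with all unbiased estimators of the $N$-point correlation function of a stationary point process. For a Poisson process, $N!\,S_N/(S^2\lambda^N)$ is the exact minimum of the variance in every window, and only $\tw_N$ attains it. Among processes with all moments, exact optimality for all orders and windows characterizes the Poisson process. For every Cox or thinned process the shot noise term of the variance is a lower bound, so $\tw_N$ is asymptotically optimal under sparse sampling. For Cox processes of finite range with contrast at most $\epsilon$, its relative loss is $O(\epsilon^4)$ uniformly in the window, and this order is sharp for $N=2$. For mixing processes in large windows, the binomial form of the estimator is optimal when the density is unknown. When the density is known, the optimum is $\tw_N$ corrected by a multiple of $n/v-\lambda$, and this correction can lower the variance by an arbitrarily large factor.

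\end{document}
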